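# The Critical Communication Rate for Efficient Event-Triggered Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the sensors of a directed network must transmit in order to estimate a static parameter vector as accurately as a centralized estimator. The model is that of He, Xing, Wu, and Johansson, with Gaussian noise and packets of fixed length. Each measurement matrix is random and known only to its own sensor, and the noise may be correlated across sensors. Our bounds cover all interactive event-triggered algorithms.

We first prove a separation theorem: one sensor can be asymptotically efficient if and only if every sensor can reconstruct the gain that the centralized estimator applies to that sensor's measurements. For finite-valued stationary ergodic measurement matrices, this gives the exact set of communication rates that permit efficiency, on every strongly connected digraph and for almost every noise covariance. It is the set of rates at which all sensors can learn all measurement matrices, and it is described by one entropy inequality per cut. Without stationarity, we give a necessary and sufficient condition for efficiency with a decaying communication rate. Finally, for rare observations and noise that is Markov on the network, we find the entire tradeoff below the critical rate. The information grows linearly with the rate under event-triggering, whereas time-triggering gains nothing to leading order.

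## 1 Introduction

Event-triggered estimators save energy by keeping sensors silent most of the time. To judge such an estimator, one needs to know how much communication is unavoidable when no accuracy is to be lost.

### 1.1 Motivation and Challenges

He, Xing, Wu, and Johansson [1] proved that a distributed estimator can converge while its communication rate tends to zero. Their measurement matrices are stochastic and are never exchanged, which they point out as an advantage for privacy. Their noise need not be independent across sensors. Their tradeoff between communication and accuracy concerns upper bounds for one algorithm. It leaves open what the best algorithm can do.

With independent noises, the centralized estimator is a function of sums that the sensors can form separately, so a vanishing communication rate costs nothing. With correlated noises, the weight of a measurement at one sensor depends on the current measurement matrices of other sensors. The centralized estimator then contains inner products between long sequences held at different nodes.

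There are two challenges in finding the cost of these inner products. First, a lower bound must allow relaying, interaction, arbitrary coding of measurements, and signaling by silence. Second, a cut-set argument applied to the parameter is too weak, because an efficient estimate at time $t$ can be described with $O(\ln t)$ bits.

### 1.2 Related Work

Decaying communication rates are obtained in [1], and with one-bit messages in [2]. Neither paper addresses optimality among all algorithms. Asymptotically efficient estimators are given in [3], [4] under persistent communication, and in [5], [6] under infrequent communication with a fusion center. In these works the centralized score is a sum of locally computable terms.

Estimation from dependent data under rate constraints goes back to [7]; see the survey [8]. Two-party lower bounds are known for correlation estimation [9] and the Gap-Hamming problem [10], [11]. The compression of Gaussian inner products is solved in [12]. Measuring an inner product through conditional covariance matrices is an idea found in [11], [12]. These results do not give a threshold for efficiency on a network.

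The entropy inequalities that we obtain are those of communication for omniscience [13], [17]. Their achievability by random binning and network coding is classical [14]–[16], and we include a short proof for our model. What is new is their necessity for estimation. We also use the capacity of a channel with a free silent symbol [18], leverage-score sampling [19], and random revelation of coordinates [20].

### 1.3 Contributions

1. We reduce efficient estimation to a problem that involves only the measurement matrices (Theorem 3.1). We also show that every nearly efficient algorithm discloses the centralized gains to the sensors (Theorem 3.2).

2. We find the exact communication rates required for efficiency on every strongly connected digraph, for event-triggered and for time-triggered algorithms (Theorem 3.3). We characterize when a decaying rate suffices (Theorem 3.4).

3. For rare observations, we find the optimal error at every rate up to the critical one, on graphs that may have cycles (Theorem 3.5).

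### 1.4 Paper Organization

Section 2 states the problem and Section 3 the results. Section 4 contains the proofs, Section 5 two examples, and Section 6 the conclusion.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sigma_{\min}$ is the smallest singular value. We write $X^t=(X(1),\dots,X(t))$. A subscript $\mathcal A$ collects the sensors in $\mathcal A$, and $-j$ collects all sensors except $j$. Entropy $\operatorname{Ent}$, mutual information $\mathrm I(\cdot\,;\cdot)$ and the binary entropy function $h$ are in nats. For stationary finite-valued processes, $\operatorname{ent}(X|Y)=\lim_t t^{-1}\operatorname{Ent}(X^t|Y^t)$. Standard facts of information theory are used as in [22].

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Preliminaries

The sensors form a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. This includes every balanced digraph with a spanning tree. Sensor $i$ is heard by its children $\mathcal N_i^c$ and is called their parent. A *cut* is a nonempty proper subset $\mathcal A\subset\mathcal V$. Its boundary $\partial\mathcal A$ is the nonempty set of sensors in $\mathcal A$ that have a child in $\mathcal A^c$.

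### 2.2 Problem Setup

At time $t\ge1$, sensor $i$ observes $H_i(t)\in\mathbb R^{m_i\times M}$ and
$$y_i(t)=H_i(t)\theta+v_i(t).$$
The parameter $\theta$ lies in a known bounded open set $\Theta\subset\mathbb R^M$. Let $Y(t),H(t),V(t)$ be the stacked quantities.

**Assumption 2.1.** The following conditions hold throughout.

(i) The $V(t)$ are i.i.d. $\mathcal N(0,R)$ with $R\succ0$. They are independent of $\{H(t)\}$, whose law does not depend on $\theta$.

(ii) $\|H(t)\|$ is bounded by a constant. There are $h_0$ and $\gamma>0$ such that, for all $m\ge0$,
$$\sum_{s=mh_0+1}^{(m+1)h_0}\mathbb E\{H^{\mathsf T}(s)H(s)\mid H^{mh_0}\}\succeq\gamma I\quad\text{a.s.}$$

(iii) $t^{-1}\sum_{s\le t}H^{\mathsf T}(s)R^{-1}H(s)$ converges in probability to a constant matrix $J$.

Condition (ii) is the collective observability of [1], and it implies $J\succ0$. Write $W=R^{-1}$, with blocks $W_{ji}$, and define the *gains*
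$$G(t)=WH(t),\qquad G_j(t)=\sum_iW_{ji}H_i(t).$$
Let $D$ be a bound on $\|G(t)\|$. The centralized estimator is $(\sum_sG^{\mathsf T}H)^{-1}\sum_sG^{\mathsf T}Y$, with asymptotic covariance $J^{-1}/t$.

Fix a packet length $b\ge1$. In each slot, every sensor emits a *symbol* to its children, which is either silence or a $b$-bit packet. The symbol may depend on the sensor's observations so far, on the symbols it heard earlier, and on a shared random seed $\omega$ independent of the data.

The *view* $\mathcal O_i(t)$ consists of $\omega,H_i^t,y_i^t$ and the symbols heard up to time $t$. The estimate $x_i(t)$ is any function of the view. The design may use the graph, $R$, $\Theta$ and the law of $\{H(t)\}$. An algorithm is *time-triggered* if its transmission times depend only on $\omega$.

**Definition 2.1.** Let $K_i(t)$ count the packets sent by sensor $i$ up to time $t$, and let $\lambda_i(t)=K_i(t)/t$. The **communication rate** of [1] is
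$$\lambda_c(t)=\frac{\sum_i|\mathcal N_i^c|\,\lambda_i(t)}{\sum_i|\mathcal N_i^c|}.$$
An algorithm has **budget** $\lambda\in[0,1]^N$ if $\limsup_t\mathbb E_\theta\lambda_i(t)\le\lambda_i$ for all $i$ and $\theta$.

**Definition 2.2.** The error of sensor $k$ is
$$e_k=\limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\ t\,\mathbb E_\theta\|x_k(t)-\theta\|^2 .$$
The sensor is **efficient** if $e_k=\operatorname{tr}J^{-1}$, which is the least possible value by Lemma 4.1. Let $e^*(\lambda)$ be the infimum of $\min_ke_k$ over algorithms with budget $\lambda$.

Some limit on precision is needed, since one exact real number can encode a whole data record. The length $b$ is arbitrary, so fixed-precision implementations of the algorithm in [1] are covered.

Our problem is to find the budgets that permit efficiency.

## 3 Main results

Each of Theorems 3.1–3.4 holds both for the class of all algorithms and for the time-triggered class. The classes differ only in the function
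$$c(\lambda)=\begin{cases}\max_{0\le u\le\lambda}\{h(u)+ub\ln2\}&\text{(all algorithms)},\\ \lambda b\ln 2&\text{(time-triggered algorithms)}.\end{cases}$$
By subadditivity of entropy and concavity of $c$,
$$\operatorname{Ent}(\text{symbols of sensor } i\text{ up to } t\mid\omega)\le t\,c(\mathbb E\lambda_i(t)).\tag{1}$$

### 3.1 Event-triggered gain sharing

**Definition 3.1.** A *scheme* is an algorithm that ignores the measurements $y_i$. It is **gain-sharing** if, at each time $t$, every sensor $j$ can form estimates $\hat G_j(s)$, $s\le t$, which may depend on $t$, such that
$$\sum_{s\le t}\mathbb E\|\hat G_j(s)-G_j(s)\|^2=o(t).$$
After projection onto a ball, we may assume that these estimates are uniformly bounded.

An algorithm can be paused, with its observations buffered, to insert *control slots* at deterministic times. All sensors transmit in a control slot. Inserting $o(t)$ such slots up to time $t$ preserves the budget and the time-triggered property, and causes a delay of $o(t)$. By strong connectivity, $n$ bits from each sensor can be *flooded* to all sensors in $N^2n$ control slots.

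**Algorithm 1** (estimation with shared gains, at sensor $i$).

*Input:* a scheme that produces gain estimates, and a small constant $\gamma_0>0$. For each step $t$:

1. *Data transmission and receiving.* Run step $t$ of the scheme and update $\hat G_i(s)$, $s\le t$.
2. *Summation.* If $t$ is a perfect square, compute
$$A_i=\sum_{s\le t}\hat G_i^{\mathsf T}H_i,\quad u_i=\sum_{s\le t}\hat G_i^{\mathsf T}y_i,\quad B_i=\sum_{s\le t}H_i^{\mathsf T}H_i,\quad z_i=\sum_{s\le t}H_i^{\mathsf T}y_i .$$
Clip the entries to $[-t^2,t^2]$, round them to integers, and flood them. Let $A,u,B,z$ be the resulting sums over all sensors.
3. *Estimate update.* After a summation, output $A^{-1}u$ if $\sigma_{\min}(A)\ge\gamma_0t$. Otherwise output $B^{-1}z$ if $\sigma_{\min}(B)\ge\gamma_0t$, and output $0$ if both tests fail. Hold the output until the next summation.

The summations use $O(\sqrt t\ln t)$ control slots up to time $t$.

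### 3.2 Efficiency and disclosure

**Theorem 3.1.** (Separation) *For every budget $\lambda$, the following are equivalent.*

*(a) In some algorithm with budget $\lambda$, at least one sensor is efficient.*

*(b) There is a gain-sharing scheme with budget $\lambda$.*

*(c) In some algorithm with budget $\lambda$, all sensors are efficient.*

*In (c), one may use Algorithm 1 with the scheme of (b).*

*Proof.* See Section 4.2.

**Remark 3.1.** Even if only one node needs an estimate, information must flow towards every sensor. The reason is that a finite rate cannot carry the continuous noise $v_j$ with vanishing error, so the gain has to travel to the measurement. The theorem also shows that it suffices to trigger on the measurement matrices.

We call $\{H(t)\}$ *finite-valued* if it takes values in a fixed finite set $\mathcal H$. Sensing failures and switching among finitely many modes are examples.

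**Theorem 3.2.** (Disclosure) *Let $\{H(t)\}$ be finite-valued. Let $\theta$ have density $\psi^2$, where $\psi$ is smooth with compact support in $\Theta$. For every $\varepsilon>0$ there is $\delta>0$ such that every algorithm with $\min_ke_k\le\operatorname{tr}J^{-1}+\delta$ satisfies*
$$\limsup_{t\to\infty}\frac1t\operatorname{Ent}\big(G_j^t\mid\mathcal O_j(t)\big)\le\varepsilon\qquad\text{for all }j.$$

*Proof.* See Section 4.3.

Call $R$ *separating* if, for every $j$, the map $H\mapsto(H_j,(WH)_j)$ is injective on $\mathcal H$. Almost every $R$ is separating. Indeed, for distinct $H,H'\in\mathcal H$ with $H_j=H_j'$, the equation $\sum_{i\ne j}W_{ji}(H_i-H_i')=0$ is a nontrivial linear condition on $W$, and there are finitely many such conditions.

**Remark 3.2.** For separating $R$, an efficient algorithm leaves each sensor with only $o(t)$ uncertainty about the whole sequence $H^t$. The privacy of measurement matrices sought in [1] is then incompatible with efficiency.

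### 3.3 Communication rate

Call the noise *Markov on the network* if $W_{ji}=0$ whenever $j\notin\mathcal N_i^c\cup\{i\}$. On a complete graph this holds for every $R$.

**Theorem 3.3.** (Critical communication rate) *Let $\{H(t)\}$ be finite-valued, stationary and ergodic. Consider the condition*
$$\sum_{i\in\partial\mathcal A}c(\lambda_i)\ \ge\ \operatorname{ent}(G_{\mathcal A^c}\mid H_{\mathcal A^c})\qquad\text{for every cut }\mathcal A.\tag{2}$$

*(i) If (2) fails, then $e^*(\lambda)>\operatorname{tr}J^{-1}$.*

*(ii) Let $R$ be separating. Then (2) reads*
$$\sum_{i\in\partial\mathcal A}c(\lambda_i)\ \ge\ \operatorname{ent}(H_{\mathcal A}\mid H_{\mathcal A^c})\qquad\text{for every cut }\mathcal A,\tag{3}$$
*and if it holds, all sensors can be efficient with budget $\lambda$.*

*(iii) Condition (2) is also sufficient if the processes $\{H_i(t)\}$, $i\in\mathcal V$, are mutually independent and the noise is Markov on the network.*

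*Proof.* See Section 4.4.

**Remark 3.3.** In cases (ii) and (iii), the smallest communication rate that permits efficiency is the value of the convex program
$$\lambda_c^*=\min\Big\{\frac{\sum_i|\mathcal N_i^c|\lambda_i}{\sum_i|\mathcal N_i^c|}:\ \lambda\in[0,1]^N\text{ satisfies (2)}\Big\}.$$
If the program is infeasible, efficiency is impossible with $b$-bit packets. In case (ii), $\lambda_c^*$ does not depend on $R$.

**Theorem 3.4.** (Decaying communication rate) *Let $\{H(t)\}$ be finite-valued, not necessarily stationary, and let $R$ be arbitrary. Efficiency is attainable with $\lambda_c(t)\to0$ if and only if*
$$\operatorname{Ent}(G_j^t\mid H_j^t)=o(t)\qquad\text{for all }j.\tag{4}$$
*If (4) fails, then $e^*(0)>\operatorname{tr}J^{-1}$.*

*Proof.* See Section 4.5.

For i.i.d. $H(t)$, condition (4) says that each $G_j(1)$ is almost surely a function of $H_j(1)$.

### 3.4 Tradeoff below the critical rate

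The loss outside (2) can be small, for instance when the correlation is weak. The next theorem computes it in a regime where it can be arbitrarily large. Let
$$H_i(t)=\xi_i(t)E_i ,$$
where the $\xi_i(t)$ are independent Bernoulli variables with means $p\mu_i$. The constants $\mu_i>0$ and the matrices $E_i$ are fixed, with $\sum_iE_i^{\mathsf T}E_i\succ0$. For $\ell\in[0,\infty)^N$, put
$$\Delta_i=W_{ii}-R_{ii}^{-1}\succeq0,\qquad Q(\ell)=\sum_iE_i^{\mathsf T}\big[\mu_iR_{ii}^{-1}+\min\{\ell_i,\mu_i\}\Delta_i\big]E_i .$$
Here $R_{ii}^{-1}$ is the inverse of the block $R_{ii}$.

**Theorem 3.5.** (Tradeoff) *If the noise is Markov on the network, then*
$$\lim_{p\to0}\ p\,e^*(p\ell)=\operatorname{tr}Q(\ell)^{-1},$$
*and all sensors can attain this limit simultaneously. For time-triggered algorithms, the limit is $\operatorname{tr}Q(0)^{-1}$ for every $\ell$.*

*Proof.* See Section 4.6.

**Remark 3.4.** The optimal trigger is simple. Whenever sensor $i$ observes the parameter, it announces this with probability $\min\{1,\ell_i/\mu_i\}$. Only the timing of the packet matters.

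## 4 Proofs of the main results

### 4.1 Auxiliary results

In the lower bounds, $\theta$ has a density $\psi^2$ as in Theorem 3.2 and is independent of $(\omega,H,V)$. By the reverse Fatou lemma, a budget also holds on average over $\theta$. For a horizon $t$, put
$$Z_i=(H_i^t,v_i^t),\qquad S=\sum_{s\le t}G^{\mathsf T}(s)V(s),\qquad \rho=\nabla\ln\psi^2(\theta).$$

**Lemma 4.1.** *If $e_k<\infty$, then for large $t$,*
$$\mathbb E\{(x_k(t)-\theta)(S+\rho)^{\mathsf T}\}=I,\qquad \mathbb E\{(S+\rho)(S+\rho)^{\mathsf T}\}=tJ+o(t).\tag{5}$$
*Moreover,*
$$\limsup_t t^{-1}\mathbb E\|S-tJ(x_k(t)-\theta)\|^2\le\|J\|^2(e_k-\operatorname{tr}J^{-1}).$$

*Proof.* The vector $S+\rho$ is the gradient in $\theta$ of the log joint density. The first identity is the integration by parts behind the van Trees inequality [21]. It holds for bounded estimates and extends to square-integrable ones by truncation. The second identity follows from Assumption 2.1 and $\mathbb E\|\rho\|^2<\infty$. By (5),
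$$\mathbb E\|x_k(t)-\theta-(tJ)^{-1}(S+\rho)\|^2=\mathbb E\|x_k(t)-\theta\|^2-t^{-1}\operatorname{tr}J^{-1}+o(t^{-1}).$$
Multiplying the vector on the left by $tJ$ gives the last claim. ∎

The next lemma identifies a part of an inner product that no sensor can see. Let $\Pi_j$ be the symbols emitted by $j$ and its parents up to time $t$. Let $\mathcal W\supseteq\sigma(\theta,\omega)$ be a $\sigma$-algebra given which $Z_j$ and $Z_{-j}$ are independent. Put $\mathcal F=\sigma(\mathcal W,\Pi_j)$ and
$$\mathcal L=L^2(\sigma(\mathcal F,Z_j))+L^2(\sigma(\mathcal F,Z_{-j})).$$

**Lemma 4.2.** *Let $f$ and $g$ be random vectors with finite fourth moments, measurable with respect to $\sigma(\mathcal W,Z_j)$ and $\sigma(\mathcal W,Z_{-j})$, respectively. Let*
$$T=\langle f-\mathbb E\{f|\mathcal F\},\,g-\mathbb E\{g|\mathcal F\}\rangle .$$
*Then $T\perp\mathcal L$, $\langle f,g\rangle-T\in\mathcal L$, and*
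$$\mathbb ET^2=\mathbb E\operatorname{tr}\big[\operatorname{Cov}(f|\mathcal F)\operatorname{Cov}(g|\mathcal F)\big].$$
*Every square-integrable entry of $x_k(t)-\theta$, for any $k$, belongs to $\mathcal L$.*

*Proof.* By induction on time, $\Pi_j=\pi$ holds exactly when both of the following hold:

- Sensor $j$, when fed the parents' part of $\pi$, emits its own part.
- The rest of the network, when fed the part of $j$, emits the parents' part.

Given $(\theta,\omega)$, the first condition involves only $Z_j$ and the second only $Z_{-j}$. Hence $Z_j$ and $Z_{-j}$ remain independent given $\mathcal F$. This yields $\mathbb E\{T|\mathcal F,Z_j\}=\mathbb E\{T|\mathcal F,Z_{-j}\}=0$ and the formula for $\mathbb ET^2$. Expanding $T$ shows that $\langle f,g\rangle-T\in\mathcal L$.

Finally, $x_j(t)$ is a function of $(\theta,\omega,Z_j,\Pi_j)$. All symbols and estimates of the other sensors are functions of $(\theta,\omega,Z_{-j},\Pi_j)$. ∎

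If this invisible part is small and one factor is Gaussian, the other factor can be recovered from a few of its entries. Put $\varphi(\eta)=\eta-1-\ln\eta$.

**Lemma 4.3.** *Let $w\sim\mathcal N(0,I_n)$ be independent of $\mathcal W$. Let $\mathcal F=\sigma(\mathcal W,\Pi)$, where $\operatorname{Ent}(\Pi|\mathcal W)\le\beta$. Let $g,\tilde g\in\mathbb R^n$ be square-integrable, and put $X=\operatorname{Cov}(g|\mathcal F)$ and $C=\operatorname{Cov}(w|\mathcal F)$.*

*For $\eta\in(0,1)$ and $\tau>0$, there is a set $\Omega\subseteq\{1,\dots,n\}$, determined by $\mathcal F$ and an independent seed $\omega'$, and an estimate $\hat g$, determined by $(\mathcal F,\omega',\tilde g_\Omega)$, such that*
$$\mathbb E|\Omega|\le\frac{2\beta}{\tau\varphi(\eta)},\qquad \mathbb E\|g-\hat g\|^2\le\frac{\mathbb E\operatorname{tr}(XC)}{\eta}+\mathbb E\|g-\tilde g\|^2+\tau\,\mathbb E\|\tilde g\|^2 .$$

*Proof.* The Gaussian maximum-entropy bound gives
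$$-\mathbb E\ln\det C\le2\,\mathrm I(w;\Pi|\mathcal W)\le2\beta .$$
Also $\mathbb E\operatorname{tr}C\le n$, so $\mathbb E\operatorname{tr}\varphi(C)\le2\beta$. Let $P$ be the orthogonal projection onto the eigenvectors of $C$ with eigenvalues below $\eta$. The function $\varphi$ is nonnegative and decreases on $(0,1]$. Therefore
$$\mathbb E\operatorname{tr}P\le2\beta/\varphi(\eta),\qquad C\succeq\eta(I-P).$$

Given $\mathcal F$, include each index $s$ in $\Omega$ independently with probability $q_s=\min\{1,P_{ss}/\tau\}$. Then $\mathbb E|\Omega|\le\mathbb E\operatorname{tr}P/\tau$. Let $P_s$ be column $s$ of $P$, so that $\|P_s\|^2=P_{ss}$. Define
$$\hat g=(I-P)\mathbb E\{g|\mathcal F\}+\sum_{s\in\Omega}\frac{\tilde g_s}{q_s}P_s .$$
The error in the range of $I-P$ has mean square $\mathbb E\operatorname{tr}(X(I-P))\le\mathbb E\operatorname{tr}(XC)/\eta$. Given $(\mathcal F,g,\tilde g)$, the sum has mean $P\tilde g$ and total variance
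$$\sum_{s:\,0<q_s<1}\tilde g_s^2P_{ss}(q_s^{-1}-1)\le\tau\|\tilde g\|^2 .$$
Adding the two orthogonal errors proves the claim. ∎

We now apply these lemmas to the gains. Fix $j$ and $0<\kappa<\sigma_{\min}(R)$. On an enlarged probability space, write
$$v_j(s)=U(s)+\sqrt\kappa\,w(s),$$
where $w(s)\sim\mathcal N(0,I)$ is independent of the Gaussian vector $(U(s),v_{-j}(s))$. These triples are independent over time and independent of $(\theta,\omega,H)$. Take
$$\mathcal W=\sigma(\theta,\omega,H_j^t,U^t),\qquad\mathcal F=\sigma(\mathcal W,\Pi_j).\tag{6}$$
Given $\mathcal W$, the only randomness in $Z_j$ is $w^t$. Hence $Z_j$ and $Z_{-j}$ are conditionally independent.

**Lemma 4.4.** *For every $\varepsilon>0$ and $\kappa$ as above, there is $\delta>0$ with the following property. Suppose that $e_k\le\operatorname{tr}J^{-1}+\delta$ for some $k$. Let $\tilde G(s)$ be functions of $H(s)$ with $\|\tilde G(s)-G_j(s)\|\le\zeta\le1$.*

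*Then, for all large $t$, there is a set $\Omega$ of at most $\varepsilon t$ times, determined by $(\mathcal F,\omega')$, and an estimate $\hat G_j^t$, determined by $(\mathcal F,\omega',\tilde G_\Omega)$, such that*
$$\sum_{s\le t}\mathbb E\|\hat G_j(s)-G_j(s)\|^2\le(\varepsilon+\zeta^2)t .$$

*Proof.* Let $a$ be a coordinate vector of $\mathbb R^M$. Apply Lemma 4.2 to $f=w^t$ and $g=(G_j(s)a)_{s\le t}$. The difference $a^{\mathsf T}S-\sqrt\kappa\langle f,g\rangle$ is measurable with respect to $\sigma(\mathcal W,Z_{-j})$. Consequently,
$$a^{\mathsf T}\big(S-tJ(x_k(t)-\theta)\big)-\sqrt\kappa\,T\in\mathcal L .$$
Since $T\perp\mathcal L$, Lemma 4.1 gives $\kappa\,\mathbb ET^2\le2\|J\|^2\delta t$ for large $t$.

Apply Lemma 4.3 to each of the $M$ columns, with $\beta=Nt\ln(2^b+1)$. Let $\Omega$ collect the times of all sampled entries. Then $\mathbb E|\Omega|\le2M\beta/(\tau\varphi(\eta))$. If $|\Omega|>\varepsilon t$, replace $\Omega$ by the empty set and the estimate by zero. By Markov's inequality, the total error divided by $t$ is at most
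$$\zeta^2+\tau(D+1)^2+\frac{2MND^2\ln(2^b+1)}{\varepsilon\tau\varphi(\eta)}+\frac{2M\|J\|^2\delta}{\kappa\eta}.$$
Choose $\tau$, then $\eta$, then $\delta$, so that each of the last three terms is at most $\varepsilon/3$. This is possible because $\varphi(\eta)\to\infty$ as $\eta\to0$. ∎

The constructions need two more lemmas. Call a scheme *repairable* if, for every $\varepsilon>0$ and all large $t$, a phase of at most $\varepsilon t$ control slots after step $t$ lets each sensor $j$ estimate $G_j^t$ with total mean-square error at most $\varepsilon t$.

**Lemma 4.5.** *A repairable scheme can be turned into a gain-sharing scheme with the same budget.*

*Proof.* Choose positive $\varepsilon_t\downarrow0$ such that the property holds with $\varepsilon_t$ for all $t\ge t_1$. Run the phase after each step $t_n$, where
$$t_{n+1}=t_n+\lceil\sqrt{\varepsilon_{t_n}}\,t_n\rceil .$$
Then $t_{n+1}/t_n\to1$. The first $n$ phases use at most $\sum_{l\le n}\sqrt{\varepsilon_{t_l}}(t_{l+1}-t_l)=o(t_n)$ slots. At any time, use the estimates from the last completed phase, and use zero for the remaining $o(t)$ gains. ∎

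**Lemma 4.6.** *Suppose that a scheme produces uniformly bounded $\hat G$ such that, in probability,*
$$\frac1t\sum_{s\le t}\hat G^{\mathsf T}H\to\Gamma,\qquad \frac1t\sum_{s\le t}\hat G^{\mathsf T}R\hat G\to\Xi,$$
*where $\Gamma,\Xi$ are constant and $\Gamma$ is invertible. For small $\gamma_0$, Algorithm 1 has $e_k=\operatorname{tr}(\Gamma^{-1}\Xi\Gamma^{-\mathsf T})$ for all $k$.*

*Proof.* The data used by the current estimate lag by $o(t)$, so it suffices to consider the summation steps. The matrices $\hat G,A,B$ and the chosen branch depend only on $(\omega,H)$, which is independent of $V$. In the first branch,
$$x_k-\theta=A^{-1}\Big(\sum_{s\le t}\hat G^{\mathsf T}V+r\Big).$$
The rounding and clipping error satisfies $\mathbb E\{\|r\|^2|\omega,H\}=O(1)$ uniformly in $\theta$. Indeed, each $u_i$ is conditionally Gaussian with mean and variance $O(t)$. Thus $t$ times the conditional mean-square error is
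$$t\operatorname{tr}\Big[A^{-1}\Big(\sum_{s\le t}\hat G^{\mathsf T}R\hat G\Big)A^{-\mathsf T}\Big]+O(t^{-1/2}).$$
This quantity is bounded on the first branch, whose probability tends to one. It converges in probability to the stated limit.

In the second branch, the same computation gives a bounded normalized error. By Assumption 2.1(ii) and Azuma's inequality applied to each entry of $\sum_sH^{\mathsf T}H$, the third branch has exponentially small probability for small $\gamma_0$. Since $\Theta$ is bounded, neither of these two branches contributes to the limit. ∎

### 4.2 Proof of Theorem 3.1

A gain-sharing scheme satisfies Lemma 4.6 with $\Gamma=\Xi=J$, so (b) implies (c). Clearly (c) implies (a).

Assume (a). The sensors draw a fictitious parameter, fictitious noises and all auxiliary variables of Section 4.1 from the shared seed. They run the given algorithm on their true measurement matrices and the resulting fictitious measurements. This is a scheme with budget $\lambda$. In it, sensor $j$ knows all variables that generate $\mathcal F$ in (6).

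Fix $\varepsilon,\zeta\in(0,1/2)$. After a large step $t$, each sensor $j$ computes and floods its set $\Omega$ from Lemma 4.4. Every sensor $i$ then floods $H_i(s)$, $s\in\Omega$, rounded finely enough to determine $G_j(s)$ within $\zeta$. The number of control slots is
$$O\big(t\,[h(\varepsilon)+\varepsilon\ln(1/\zeta)]\big),$$
and the resulting error is at most $(\varepsilon+\zeta^2)t$. Choosing $\zeta$ and then $\varepsilon$ small shows that the scheme is repairable. Lemma 4.5 gives (b). ∎

### 4.3 Proof of Theorem 3.2

The $\sigma$-algebra in (6) is contained in $\sigma(\mathcal O_j(t),\theta,U^t)$. Hence
$$\operatorname{Ent}(G_j^t|\mathcal O_j(t))\le\operatorname{Ent}(G_j^t|\mathcal F)+\mathrm I(G_j^t;\theta\,|\,\mathcal O_j(t))+\mathrm I(G_j^t;U^t\,|\,\mathcal O_j(t),\theta).\tag{7}$$

Both $G_j^t$ and $\mathcal O_j(t)$ are functions of $(\omega,H^t,Y^t)$. The second term is therefore at most
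$$\mathrm I(\theta;Y^t|H^t)\le\tfrac12\mathbb E\ln\det\Big(I+\operatorname{Cov}(\theta)\sum_{s\le t}H^{\mathsf T}WH\Big)=O(\ln t).$$

The pair $(\mathcal O_j(t),\theta)$ determines $v_j^t$, so $U^t$ can be replaced by $w^t$ in the third term. That term is then at most
$$\mathrm I(w^t;\theta,\omega,H^t,V^t)=-\tfrac t2\ln\det(I-\kappa W_{jj}).$$
Here we used $\operatorname{Cov}(w(s)|V(s))=I-\kappa W_{jj}$. Fix $\kappa$ so that this bound is at most $\varepsilon t/2$.

For the first term, apply Lemma 4.4 with $\tilde G=G_j$ and a parameter $\varepsilon'$. Round each $\hat G_j(s)$ to the nearest possible gain. The expected number of wrong values is at most $C_0\varepsilon't$, where $C_0$ depends only on the finite set of gains. The sampled gains have conditional entropy at most $\varepsilon't\ln|\mathcal H|$. For small $\varepsilon'$, Fano's inequality gives
$$t^{-1}\operatorname{Ent}(G_j^t|\mathcal F)\le(1+C_0)\varepsilon'\ln|\mathcal H|+h(C_0\varepsilon').$$
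Choose $\varepsilon'$ so that the right side is at most $\varepsilon/2$, and take $\delta$ from Lemma 4.4. ∎

### 4.4 Proof of Theorem 3.3

*Part (i).* Let $\mathcal B=\mathcal A^c$. The views of the sensors in $\mathcal B$ are functions of $(\theta,\omega,V^t,H_{\mathcal B}^t)$ and the symbols of $\partial\mathcal A$. Since $H$ is independent of $(\theta,\omega,V)$, inequality (1) gives
$$\operatorname{Ent}(G_{\mathcal B}^t|H_{\mathcal B}^t)\le t\sum_{i\in\partial\mathcal A}c(\mathbb E\lambda_i(t))+\sum_{j\in\mathcal B}\operatorname{Ent}(G_j^t|\mathcal O_j(t)).\tag{8}$$
This does not use stationarity.

If $e^*(\lambda)=\operatorname{tr}J^{-1}$, then by Theorem 3.2 there are algorithms with budget $\lambda$ for which the last sum is an arbitrarily small multiple of $t$. This proves (2).

For an efficient algorithm, (8) also shows that every limit point of $(\mathbb E\lambda_i(t))_i$ satisfies (2). Thus Remark 3.3 remains valid when the individual rates oscillate.

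*Part (ii).* For separating $R$, the pair $(G_{\mathcal B},H_{\mathcal B})$ determines $H$. The right side of (2) is then
$$d(\mathcal A):=\operatorname{ent}(H)-\operatorname{ent}(H_{\mathcal A^c})=\operatorname{ent}(H_{\mathcal A}|H_{\mathcal A^c}).$$
The function $d$ is nondecreasing in $\mathcal A$. Assume (3) and fix $\varepsilon>0$. We construct a code that delivers a block $H^n$ to every sensor.

The code has $L$ rounds. Each round consists of $n'=\lfloor n/L\rfloor$ ordinary slots and $\lfloor\varepsilon n/L\rfloor$ control slots. In the ordinary slots, sensor $i$ sends $\lfloor un'\rfloor$ packets, where $u\le\lambda_i$ attains $c(\lambda_i)$. It chooses their contents and positions, or only their contents in the time-triggered class. Since $b\ln2>1/2$, for large $n$ it can convey at least
$$\exp\{(n/L)(c(\lambda_i)+\varepsilon/2)\}$$
values per round.

The *knowledge* of a sensor consists of its block $H_i^n$ and the values it received in earlier rounds. In each round, each sensor sends the value of a fresh uniformly random function of its knowledge. These functions are part of the seed.

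Call a block *typical* if, for every $\mathcal B\subseteq\mathcal V$, the probability of its restriction to $\mathcal B$ lies between $\exp\{-n(\operatorname{ent}(H_{\mathcal B})\pm\varepsilon/16)\}$. By the Shannon–McMillan theorem, $H^n$ is typical with probability tending to one. Sensor $j$ looks for the unique typical block that would produce its final knowledge.

Fix a typical true block and a different typical candidate. Let $\mathcal A_l$ be the set of sensors whose knowledge differs in the two cases after $l$ rounds. If sensor $j$ cannot distinguish the blocks, then
$$\mathcal A_0\subseteq\mathcal A_1\subseteq\dots\subseteq\mathcal A_L\not\ni j .$$
At least $L-N$ of these inclusions are equalities. When $\mathcal A_{l+1}=\mathcal A_l$, every sensor in $\partial\mathcal A_l$ has sent the same value for two different inputs. By (3) and the monotonicity of $d$, the conditional probability of this event is at most $\exp\{-(n/L)(d(\mathcal A_0)+\varepsilon/2)\}$.

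For a given $\mathcal A_0$, there are at most $\exp\{n(d(\mathcal A_0)+\varepsilon/8)\}$ typical candidates. The number of chains does not depend on $n$. The probability that some wrong candidate survives is therefore at most a constant times
$$\max_{\mathcal A_0}\ \exp\Big\{n\Big[d(\mathcal A_0)+\frac\varepsilon8-\Big(1-\frac NL\Big)\Big(d(\mathcal A_0)+\frac\varepsilon2\Big)\Big]\Big\}.$$
This tends to zero for a sufficiently large fixed $L$.

Since $\varepsilon$ was arbitrary, there are codes for blocks of length $n$ with $o(n)$ control slots and error probability $o(1)$. Divide time into blocks of lengths $1,2,3,\dots$, and send each block during the next one. By stationarity, the expected number of gains that are wrong or not yet decoded at time $t$ is $o(t)$. This is a gain-sharing scheme with budget $\lambda$, and Theorem 3.1 applies.

*Part (iii).* Let $F_i(t)=(W_{ji}H_i(t))_{j\ne i}$. By independence, condition (2) for $\mathcal A=\{i\}$ says that $c(\lambda_i)\ge\operatorname{ent}(F_i)$. With the same blocks and control slots, sensor $i$ can broadcast the index of its typical block $F_i^n$. Every $j\neq i$ with $W_{ji}\ne0$ hears this broadcast, so every sensor can compute its gain. ∎

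### 4.5 Proof of Theorem 3.4

A communication rate that tends to zero gives budget $0$. If $e^*(0)=\operatorname{tr}J^{-1}$, then (8) with $\mathcal B=\{j\}$ and Theorem 3.2 give (4).

Conversely, assume (4) and consider the scheme that is always silent. Use the seed to put each $s\le t$ in a set $\Omega$ independently with probability $\varepsilon$. Write $\Omega_s=\Omega\cap[1,s)$. The chain rule gives
$$\begin{aligned}\operatorname{Ent}(G_j^t|H_j^t)&\ge\operatorname{Ent}(G_{j,\Omega}|\Omega,H_j^t)\\&=\varepsilon\sum_{s\le t}\operatorname{Ent}\big(G_j(s)\,|\,G_{j,\Omega_s},\Omega_s,H_j^t\big)\\&\ge\varepsilon\sum_{s\le t}\operatorname{Ent}\big(G_j(s)\,|\,G_{j,\Omega},\Omega,H_j^t\big).\end{aligned}$$
The error probability of the most likely value is at most the conditional entropy. Once sensor $j$ knows $G_{j,\Omega}$, it therefore guesses all but $o(t)$ of its gains correctly in expectation.

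With probability tending to one, $|\Omega|\le2\varepsilon t$. In that case the sensors can flood $H(s)$, $s\in\Omega$, in $O(\varepsilon t)$ control slots. The silent scheme is thus repairable. Lemmas 4.5 and 4.6 give an efficient algorithm that transmits only in $o(t)$ control slots. ∎

### 4.6 Proof of Theorem 3.5

*Achievability.* Use the trigger of Remark 3.4, and let $\chi_i(t)$ indicate an announcement by sensor $i$. The budget is $p\ell$. By the Markov condition, sensor $j$ can compute
$$\hat G_j=\sum_i\chi_iW_{ji}E_i+(\xi_j-\chi_j)R_{jj}^{-1}E_j .$$
Suppose that only sensor $i$ has $\xi_i=1$. Then $\hat G^{\mathsf T}H$ and $\hat G^{\mathsf T}R\hat G$ both equal $E_i^{\mathsf T}W_{ii}E_i$ if it announces, and both equal $E_i^{\mathsf T}R_{ii}^{-1}E_i$ otherwise. Two or more sensors are active with probability $O(p^2)$.

Hence Lemma 4.6 applies with $\Gamma=pQ(\ell)+O(p^2)$ and $\Xi=pQ(\ell)+O(p^2)$. In the time-triggered class, take $\chi_i=0$.

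*Converse.* Write $\Lambda=\ln(1/p)$. Below, $o(1)$ refers to $p\to0$ and is uniform over algorithms. The horizon $t$ is taken large for the given $p$ and algorithm. In particular, $\mathbb E\lambda_i(t)\le p\ell_i+p^2$, so
$$c(\mathbb E\lambda_i(t))\le(\ell_i+o(1))\,p\Lambda .\tag{9}$$
For time-triggered algorithms, (9) holds with $\ell_i$ replaced by $0$. One argument therefore proves both statements.

Fix $a\in\mathbb R^M$ and put $\sigma_i^2=a^{\mathsf T}E_i^{\mathsf T}\Delta_iE_ia$. The vector $(WV)_i-R_{ii}^{-1}v_i$ is independent of $v_i$ and has covariance $\Delta_i$. For $\sigma_i>0$, the sequence
$$w_i(s)=\sigma_i^{-1}a^{\mathsf T}E_i^{\mathsf T}\big((WV(s))_i-R_{ii}^{-1}v_i(s)\big)$$
is standard Gaussian and independent of $\mathcal W_i=\sigma(\theta,\omega,v_i^t)$. Sensors with $\sigma_i=0$ are omitted below.

Given $\mathcal W_i$, the data $Z_i$ and $Z_{-i}$ are independent. Apply Lemma 4.2 at sensor $i$ with $f=\xi_i^t$ and $g=w_i^t$. Denote the resulting objects by $\mathcal F_i,\mathcal L_i,T_i$.

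Since $S=\sum_{s,l}\xi_l(s)E_l^{\mathsf T}(WV(s))_l$, we have $a^{\mathsf T}(S+\rho)-\sigma_iT_i\in\mathcal L_i$. For $l\ne i$, the variable $T_l$ is a function of $(\theta,\omega,V^t,\xi_l^t,\Pi_l)$. It is therefore $\sigma(\mathcal F_i,Z_{-i})$-measurable and lies in $\mathcal L_i$.

Put $S_a=a^{\mathsf T}(S+\rho)-\sum_i\sigma_iT_i$. Orthogonality and (5) give
$$\mathbb E\{(x_k(t)-\theta)S_a\}=a,\qquad \mathbb ES_a^2=t\,a^{\mathsf T}Ja-\sum_i\sigma_i^2\,\mathbb ET_i^2+\mathbb E(a^{\mathsf T}\rho)^2 .\tag{10}$$
The second identity is exact because $J=\mathbb E\{H^{\mathsf T}WH\}$ in this model. We claim that
$$\mathbb ET_i^2\ge tp\,\big((\mu_i-\ell_i)_+-o(1)\big).\tag{11}$$

To prove this, write $\xi=\xi_i^t$. Given $(\mathcal W_i,Z_{-i})$, which is independent of $\xi$, the transcript $\Pi_i$ is determined by the symbols of sensor $i$. By (1) and (9),
$$\operatorname{Ent}(\xi|\mathcal F_i)\ge t\,h(p\mu_i)-t\,c(\mathbb E\lambda_i(t))\ge tp\Lambda\,(\mu_i-\ell_i-o(1)).\tag{12}$$

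Fix $\eta$ and $\tau$. Apply Lemma 4.3 with $g=\tilde g=\xi$, $w=w_i^t$ and $\beta=O(tp\Lambda)$. It gives $\mathbb E|\Omega|=O(tp\Lambda)$. It also shows that the minimum mean-square error $\mathcal D$ of $\xi$ given $(\mathcal F_i,\omega',\xi_\Omega)$ satisfies
$$\mathcal D\le\mathbb ET_i^2/\eta+\tau tp\mu_i .\tag{13}$$

For $q\in[0,1]$ and $r\ge1$, we use the bounds
$$h(q)\le q\ln r+1/r,\qquad h(q)\le q(1-q)(1+\ln r)+1/r .\tag{14}$$
The first follows from $h(q)\le q\ln(e/q)$ and the tangent bound $x\ln(e/x)\le x\ln r+1/r$. For the second, put $x=q(1-q)$ and combine the same tangent bound with
$$h(q)+x\ln x=-q^2\ln q-(1-q)^2\ln(1-q)\le2x .$$

Apply the first bound in (14), with $r=\Lambda$, to the sampled entries. Apply the second, with $r=1/p$, to the posterior law of each entry after sampling. This gives
$$\begin{aligned}\operatorname{Ent}(\xi|\mathcal F_i)&\le\operatorname{Ent}(\xi_\Omega|\Omega)+\operatorname{Ent}(\xi|\mathcal F_i,\omega',\xi_\Omega)\\&\le tp\mu_i\ln\Lambda+\mathbb E|\Omega|/\Lambda+(1+\Lambda)\mathcal D+tp .\end{aligned}$$
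Comparison with (12) yields $\mathcal D\ge tp(\mu_i-\ell_i-o(1))$. Now (13) proves (11), because $\eta$ may be arbitrarily close to $1$ and $\tau$ arbitrarily close to $0$.

We have $J=p\sum_i\mu_iE_i^{\mathsf T}W_{ii}E_i+O(p^2)$. By (10) and (11),
$$\mathbb ES_a^2\le tp\,(a^{\mathsf T}Q(\ell)a+o(1)).$$
For a coordinate vector $u$, take $a=Q(\ell)^{-1}u$. The Cauchy–Schwarz inequality and (10) give
$$tp\,\mathbb E\big(u^{\mathsf T}(x_k(t)-\theta)\big)^2\ge\frac{tp\,(u^{\mathsf T}a)^2}{\mathbb ES_a^2}\ge u^{\mathsf T}Q(\ell)^{-1}u-o(1).$$
Summing over $u$ completes the proof. ∎

## 5 Numerical Examples

The numbers below are evaluations of the formulas in Section 3.

### 5.1 Example 1

Take the seven-sensor digraph of [1]. The child sets of sensors $1,\dots,7$ are
$$\{2,4\},\ \{4,5\},\ \{1\},\ \{6,7\},\ \{4\},\ \{1,3\},\ \{5\}.$$
Each sensor has a fixed nonzero measurement matrix, and these are collectively observable. In each slot, each matrix is independently replaced by zero with probability $p$. Let $R$ be separating and put $r_i=c(\lambda_i)/h(p)$. Condition (3) reduces to
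$$r_1,r_4,r_6\ge6,\qquad r_2,r_3,r_7\ge1,\qquad r_5\ge2,\qquad r_2+r_7\ge6 .$$
For $p=0.01$ and $b=8$, the critical communication rate is about $0.023$ with event-triggering and about $0.042$ with time-triggering. No algorithm with a decaying communication rate is efficient.

### 5.2 Example 2

Ten sensors on a complete graph observe a scalar parameter rarely, with $E_i=\mu_i=1$. They share a strong interference, so that $R=I+100\cdot\mathbf 1\mathbf 1^{\mathsf T}$. Then $R_{ii}^{-1}=1/101$ and $W_{ii}=901/1001$.

In the limit of Theorem 3.5, a decaying communication rate multiplies the best mean-square error by about $91$ relative to the centralized estimator. Event-triggering reduces this factor to about $1.98$ at rate $p/2$, and to $1$ at rate $p$. With time-triggering, the factor remains about $91$ at both rates.

## 6 Conclusion

Efficient distributed estimation under correlated noise was shown to be equivalent to delivering the centralized gains to the sensors. For finite-valued stationary ergodic measurement matrices and almost every noise covariance, this determined the critical communication rate on every strongly connected digraph. A criterion for efficiency at a decaying rate and the full tradeoff for rare observations were also obtained.

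Two questions remain open. For covariances outside cases (ii) and (iii) of Theorem 3.3, we have the reduction of Theorem 3.1 and the necessary condition (2), but no explicit formula for the threshold. Outside the setting of Theorem 3.5, we have not determined the optimal error below the threshold.
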